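# A short proof of the low-rank error bound for goal-oriented linear Bayesian optimal experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In goal-oriented optimal experimental design, sensors are placed to maximize the expected information gain (EIG) for a predicted quantity of interest. Wu, Chen, and Ghattas approximate this EIG by truncating two matrices, and they bound the error by the discarded eigenvalues. We prove their bound from one matrix identity, Hadamard's inequality, and the Courant–Fischer principle. One summation limit in the printed statement must be corrected, and we determine exactly the truncation ranks for which the printed version is false. Our proof also shows that the two truncation errors have opposite signs, so the sum of the two bounds can be replaced by their maximum.

## 1. Introduction

Bayesian optimal experimental design chooses measurements that are expected to be most informative about an unknown [3, 6]. When the model is a partial differential equation, each evaluation of the EIG is expensive, and low-rank approximations are used to reduce the cost. Their errors have been analyzed for parameter inference in [1, 10]. Designs aimed at a predicted quantity of interest (QoI) were studied in [2].

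Here we consider the goal-oriented method of Wu, Chen, and Ghattas [11], which truncates two $d\times d$ matrices, with eigenvalues $\zeta_i$ and $\lambda_i$, at ranks $k$ and $l$. In the notation of section 3, its main error estimate [11, Theorem 3.4] is printed as

$$
|\Psi^\rho(W)-\hat\Psi^\rho(W)|\le \frac12\sum_{i=k+1}^{d}\log\Big(1+\frac{\zeta_i}{\sigma_{\min}^2}\Big)+\frac12\sum_{i=l+1}^{k}\log\Big(1+\frac{\lambda_i\zeta_1}{\sigma_{\min}^4}\Big). \tag{1.1}
$$

The argument in [11], the only one we know, combines the Weinstein–Aronszajn identity, a log-determinant perturbation inequality from [1], a resolvent expansion, and a lemma derived from a matrix rearrangement inequality [12]. Statements and numbering from [11] refer to its arXiv version.

**Contributions.** We give a short proof that uses none of these tools. The error is half the logarithm of a quotient of two determinants of the form $\det(I+T)$. Both are at least one, and Hadamard's inequality bounds both from above.

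The second sum in (1.1) has to end at $l+k$ instead of $k$. We prove the corrected estimate for all ranks and all designs, in a stronger signed form. The correction changes nothing if $k$ or $l$ belongs to $\{0,d\}$. For every other pair $(k,l)$ we give a counterexample to (1.1), and we show that no shorter sum would do.

The division of the error into two parts is taken from [11], and the auxiliary inequalities are classical. What is new is the treatment of the second part through identity (3.7), together with the signed bound and the correction.

Section 2 fixes the setting, section 3 contains the proof, and section 4 gives the examples.

## 2. Background

### 2.1. Linear Bayesian inverse problem

Let $\mathbf m\sim\mathcal N(\mathbf m_{\rm pr},\Gamma_{\rm pr})$ be a parameter vector with $\Gamma_{\rm pr}\succ0$. We use orthonormal coordinates, so adjoints are transposes. The readings of $d$ candidate sensors are $F_d\mathbf m+\boldsymbol\epsilon$, where $\boldsymbol\epsilon\sim\mathcal N(0,\Gamma_{\rm n}^d)$ is independent of $\mathbf m$ and

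$$
\Gamma_{\rm n}^d=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2),\qquad \sigma_{\min}^2:=\min_i\sigma_i^2>0 .
$$

### 2.2. Sensor placement

A design is a matrix $W\in\mathbb R^{r\times d}$ made of $r$ distinct rows of $I_d$, and $\mathcal W$ denotes the set of designs. In particular, $WW^T=I_r$. The data collected under $W$ are

$$
\mathbf y=W(F_d\mathbf m+\boldsymbol\epsilon).
$$

### 2.3. Matrix notation

We write $\|\cdot\|$ for the Euclidean or spectral norm. The singular values of a matrix $T$ are $s_1(T)\ge s_2(T)\ge\cdots$, continued by zeros. We use two textbook results [5].

*Hadamard's inequality.* The absolute value of a determinant is at most the product of the norms of its columns.

*The Courant–Fischer principle.* The $j$-th largest eigenvalue of a symmetric matrix $A$ is $\max_{\dim\mathcal V=j}\min_{0\ne v\in\mathcal V}v^TAv/v^Tv$.

Applied to $T^TT$, the latter gives $s_j(BT)\le\|B\|\,s_j(T)$. Since transposition preserves singular values,

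$$
s_j(BTC)\le\|B\|\,\|C\|\,s_j(T). \tag{2.1}
$$

## 3. Goal-oriented optimal experimental design

### 3.1. Expected information gain for the QoI

The QoI is $\boldsymbol\rho=P\mathbf m$, with prior covariance $\Sigma_{\rm pr}=P\Gamma_{\rm pr}P^T\succ0$. Writing $p$ for densities, its EIG is

$$
\Psi^\rho(W):=\mathbb E_{\mathbf y}\,D_{\rm KL}\big(p(\boldsymbol\rho\,|\,\mathbf y)\,\|\,p(\boldsymbol\rho)\big).
$$

Following [11], define

$$
H_d^\rho:=F_d\Gamma_{\rm pr}P^T\Sigma_{\rm pr}^{-1}P\Gamma_{\rm pr}F_d^T,\qquad
\Delta H_d:=F_d\Gamma_{\rm pr}F_d^T-H_d^\rho,
$$

and $\Gamma_\eta:=W(\Gamma_{\rm n}^d+\Delta H_d)W^T$. Clearly $H_d^\rho\succeq0$. Gaussian conditioning gives $\Delta H_d=\operatorname{Cov}(F_d\mathbf m\,|\,\boldsymbol\rho)$, so $\Delta H_d\succeq0$ as well.

### 3.2. Offline-online decomposition

For $N\succ0$ and $A\succeq0$, put

$$
R(A,N):=\frac{\det(N+A)}{\det N}.
$$

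If $N^{-1}=LL^T$ with $L$ square, then $L^TNL=I$, and therefore

$$
R(A,N)=\det(I+L^TAL). \tag{3.1}
$$

The next result is [11, Theorem 3.2]. For completeness we derive it by the standard computation of Gaussian mutual information [4, 6].

**Theorem 3.1.** *For every $W\in\mathcal W$, with $\Gamma_\eta^{-1}=LL^T$,*

$$
\Psi^\rho(W)=\tfrac12\log R(WH_d^\rho W^T,\Gamma_\eta)=\tfrac12\log\det(I_r+L^TWH_d^\rho W^TL). \tag{3.2}
$$

*Proof.* By Bayes' rule, $\Psi^\rho(W)=\mathbb E\log p(\mathbf y\,|\,\boldsymbol\rho)-\mathbb E\log p(\mathbf y)$. These two densities are Gaussian, with covariances $\Gamma_\eta$ and $\Gamma_\eta+WH_d^\rho W^T$. A Gaussian with covariance $C$ has expected log-density $-\frac12\log\det(2\pi eC)$. This gives the first equality, and (3.1) gives the second. ∎

### 3.3. Low-rank approximation

Let $\zeta_1\ge\dots\ge\zeta_d\ge0$ and $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $H_d^\rho$ and $\Delta H_d$, and set $\zeta_i=\lambda_i=0$ for $i>d$. For $0\le k,l\le d$, let $\hat H_d^\rho$ and $\Delta\hat H_d$ retain the $k$ and $l$ leading terms of the respective eigendecompositions. With $\hat\Gamma_\eta:=W(\Gamma_{\rm n}^d+\Delta\hat H_d)W^T$ and $\hat\Gamma_\eta^{-1}=\hat L\hat L^T$, the approximate EIG of [11] is

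$$
\hat\Psi^\rho(W):=\tfrac12\log\det(I_r+\hat L^TW\hat H_d^\rho W^T\hat L)=\tfrac12\log R(W\hat H_d^\rho W^T,\hat\Gamma_\eta). \tag{3.3}
$$

**Theorem 3.2.** *Let*

$$
\alpha:=\frac12\sum_{i=k+1}^{d}\log\Big(1+\frac{\zeta_i}{\sigma_{\min}^2}\Big),\qquad
\beta:=\frac12\sum_{i=l+1}^{l+k}\log\Big(1+\frac{\lambda_i\zeta_1}{\sigma_{\min}^4}\Big).
$$

*For every $W\in\mathcal W$,*

$$
-\beta\le\Psi^\rho(W)-\hat\Psi^\rho(W)\le\alpha . \tag{3.4}
$$

*In particular, $|\Psi^\rho(W)-\hat\Psi^\rho(W)|\le\max(\alpha,\beta)\le\alpha+\beta$.*

*Proof.* We begin with two classical facts and their proofs. The first is usually deduced from Weyl's inequalities, as in [8]. The second is a form of $\det(I+A+B)\le\det(I+A)\det(I+B)$ for $A,B\succeq0$; see [9] and [7, Corollary 11].

> **Proposition 3.3.** *For every real square matrix $T$, $\;|\det(I+T)|\le\prod_j(1+s_j(T))$.*
>
> *Proof.* Take a singular value decomposition $T=USV^T$. The $j$-th column of $(I+T)V=V+US$ has norm at most $1+s_j(T)$. Apply Hadamard's inequality. □

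> **Proposition 3.4.** *If $N\succ0$ and $A,B\succeq0$, then $1\le R(A,N+B)\le R(A,N)$.*
>
> *Proof.* By (3.1), $R(A,N)=\prod_j(1+\mu_j)$, where the $\mu_j$ are the eigenvalues of $L^TAL$. By the Courant–Fischer principle, after the substitution $v=Lw$,
> $$\mu_j=\max_{\dim\mathcal V=j}\ \min_{0\ne v\in\mathcal V}\frac{v^TAv}{v^TNv}.$$
> These quotients are nonnegative, and they do not increase when $N$ is replaced by $N+B$. □

Now fix $W$ and set

$$
M=\hat\Gamma_\eta,\qquad X=W\hat H_d^\rho W^T,\qquad E=W(H_d^\rho-\hat H_d^\rho)W^T,\qquad Y=W(\Delta H_d-\Delta\hat H_d)W^T,
$$

and $K=M+X+Y$. The matrices $X,E,Y$ are positive semidefinite, and $K\succeq M\succeq\sigma_{\min}^2I_r$. Together with (2.1) and $\|W\|=1$, this gives

$$
\|K^{-1}\|,\ \|M^{-1}\|\le\sigma_{\min}^{-2},\qquad \|X\|\le\zeta_1,\qquad s_j(E)\le\zeta_{k+j},\qquad s_j(Y)\le\lambda_{l+j}. \tag{3.5}
$$

By (3.2) and (3.3), $e^{2\Psi^\rho}=R(X+E,M+Y)=R(E,K)\,R(X,M+Y)$ and $e^{2\hat\Psi^\rho}=R(X,M)$. Hence

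$$
\Psi^\rho-\hat\Psi^\rho=\tfrac12\log D_1-\tfrac12\log D_2,\qquad D_1:=R(E,K),\quad D_2:=\frac{R(X,M)}{R(X,M+Y)}. \tag{3.6}
$$

Proposition 3.4 shows that $D_1,D_2\ge1$. Evidently $D_1=\det(I+K^{-1}E)$. The identity

$$
(M+X)\,M^{-1}(M+Y)=K+XM^{-1}Y \tag{3.7}
$$

puts $D_2$ in the same form:

$$
D_2=\frac{\det(M+X)\det(M+Y)}{\det M\,\det K}=\det(I+K^{-1}XM^{-1}Y).
$$

By (2.1) and (3.5),

$$
s_j(K^{-1}E)\le\frac{\zeta_{k+j}}{\sigma_{\min}^2},\qquad s_j(K^{-1}XM^{-1}Y)\le\frac{\zeta_1\lambda_{l+j}}{\sigma_{\min}^4}.
$$

The second matrix has at most $k$ nonzero singular values, because $\operatorname{rank}X\le k$. Proposition 3.3 therefore gives $1\le D_1\le e^{2\alpha}$ and $1\le D_2\le e^{2\beta}$. Inserting these bounds in (3.6) proves (3.4). ∎

We remark that $\frac12\log D_1$ and $\frac12\log D_2$ are the terms called (a) and (b) in [11]. The limit $k$ in (1.1) comes from an index shift in the estimate of (b): the rank condition keeps the first $k$ *discarded* eigenvalues, and these are $\lambda_{l+1},\dots,\lambda_{l+k}$. The argument there also applies [11, Lemma 3.8], which is stated for a symmetric middle factor, to a factor that need not be symmetric. Proposition 3.3 requires no symmetry.

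## 4. Examples

We now show that the change of summation limit is necessary.

### 4.1. Model settings

Fix $1\le k,l\le d-1$ and $t>0$. Let $J\in\mathbb R^{d\times k}$ consist of the last $k$ columns of $I_d$, and let $G=\operatorname{diag}(\sqrt2\,I_l,\,I_{d-l})$. Take

$$
\Gamma_{\rm pr}=I_{k+d},\qquad \Gamma_{\rm n}^d=I_d,\qquad P=[\,I_k\ \ 0\,],\qquad F_d=\sqrt t\,[\,J\ \ G\,].
$$

Then $H_d^\rho=tJJ^T$ and $\Delta H_d=\operatorname{diag}(2tI_l,\,tI_{d-l})$. Both truncations occur at spectral gaps, and they are

$$
\hat H_d^\rho=H_d^\rho,\qquad \Delta\hat H_d=\operatorname{diag}(2tI_l,\,0).
$$

Let $W$ select the last $r=\min(k,d-l)$ sensors, so that $1\le r<d$.

### 4.2. Results

**Proposition 4.1.** *Inequality (1.1) holds for all models and designs if and only if $k\in\{0,d\}$ or $l\in\{0,d\}$. If $1\le k,l\le d-1$, then (1.1) fails whenever its second sum ends at an index smaller than $\min(l+k,d)$.*

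*Proof.* If $k=0$ or $l=d$, the second term of (1.1) and $\beta$ both vanish. If $l=0$ or $k=d$, they have the same nonzero summands. In these cases the right side of (1.1) is $\alpha+\beta$, and Theorem 3.2 applies.

For all other ranks, use the model of section 4.1. There $M=I_r$, $X=Y=tI_r$, and $E=0$, so

$$
\hat\Psi^\rho(W)-\Psi^\rho(W)=\frac r2\log\frac{(1+t)^2}{1+2t}=\frac r2\,t^2+O(t^3)\qquad(t\to0).
$$

Moreover, $\alpha=0$, $\zeta_1=t$, and $\lambda_i=t$ for $l<i\le d$. A sum that ends before $\min(l+k,d)=l+r$ has at most $r-1$ terms. The resulting bound is at most $\frac{r-1}2\log(1+t^2)\le\frac{r-1}2t^2$, which is smaller than the error for small $t$. Since $k<\min(l+k,d)$, this includes (1.1) as printed. ∎

The smallest instance has $d=2$ and $k=l=r=t=1$. Then $\Psi^\rho=\frac12\log\frac32$ and $\hat\Psi^\rho=\frac12\log2$, while the right side of (1.1) is zero. In general, (1.1) would assert zero error for any scalar QoI with $k=1$ and $l\ge1$.

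The same family shows that the lower bound in (3.4) is asymptotically attained, because $\beta=\frac r2\log(1+t^2)$ and so $(\hat\Psi^\rho-\Psi^\rho)/\beta\to1$ as $t\to0$. The upper bound is attained exactly for $1\le k<d$. Take $P=\Gamma_{\rm pr}=\Gamma_{\rm n}^d=I_d$ and $F_d=\operatorname{diag}(\sqrt{\zeta_1},\dots,\sqrt{\zeta_d})$ with distinct $\zeta_i$, and select the last $d-k$ sensors. Then $\Delta H_d=0$, $\hat\Psi^\rho=0$, and $\Psi^\rho=\alpha$.

## 5. Conclusions

We have proved the error bound of [11], with its summation limit corrected, by writing the error exactly as

$$
\Psi^\rho-\hat\Psi^\rho=\tfrac12\log\det(I+K^{-1}E)-\tfrac12\log\det(I+K^{-1}XM^{-1}Y)
$$

and estimating both terms by Hadamard's inequality. Truncating $H_d^\rho$ can only lower the EIG, and truncating $\Delta H_d$ can only raise it, so the error is at most the larger of the two bounds. The correction leaves the practical conclusion of [11] intact: when both spectra decay rapidly, small ranks approximate the EIG accurately for all designs at once.
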